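\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Chat}{\widehat{\mathbb{C}}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\Fro}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
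\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{\Large\bf Exact Linear Solves Do Not Remove the $\log d$:\\ Sharp Query Bounds for Eigenvector Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of rank-one principal component analysis (PCA) when an algorithm may request exact \emph{shifted solves} $(M-zI)^{-1}v$ as well as products $Mv$, choosing $z$ and $v$ adaptively and at random. For products alone, Simchowitz, El Alaoui and Recht proved that $\Omega(\log d)$ queries are needed in dimension $d$. We show that this barrier survives in the stronger model, which contains Rayleigh quotient iteration, shift-and-invert and rational Krylov methods, and in which a convex quadratic is minimized with one query. For every fixed eigenratio $\gamma<1$, the number of queries needed to succeed with high probability is $(1+o(1))\log d/(2\mu_\gamma)$, where $\mu_\gamma$ is an explicit ratio of elliptic integrals. For small eigengaps the complexity is $\Theta(\log d\cdot\log(1/\mathrm{gap}))$, so both logarithms in shift-and-invert are necessary. We also find the exact asymptotic trade-off between products and solves, and show that the known $\Omega(\log d/\sqrt{\mathrm{gap}})$ bound on products persists when $O(\log d)$ solves are free. The proof hides a spike above a bulk with random multiplicities, and rests on a Bernstein--Walsh inequality for matrix-valued rational functions.
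\end{abstract}

\section{Introduction}

Maximizing $v^\top Mv$ over the unit sphere is the basic example of a non-convex problem whose saddle points can be escaped. Simchowitz, El Alaoui and Recht~\cite{ser17} used it to separate such problems from convex ones. Suppose that the non-leading eigenvalues of $M\in\R^{d\times d}$ are at most $\gamma$ times the leading one in magnitude, with $\gamma$ below a small constant. Their main theorem shows that finding a good vector takes $\Omega(\log d/\log(1/\gamma))$ products $Mv$, whereas convex problems have dimension-free gradient complexity. They later proved the bound $\Omega(\log d/\sqrt{1-\gamma})$ for $\gamma$ near one~\cite{ser18}. Together these results give the right order for algorithms that only multiply by $M$.

Many eigensolvers do more. Inverse iteration, Rayleigh quotient iteration, rational Krylov methods and shift-and-invert all solve systems $(M-zI)y=v$, with shifts $z$ tuned to what has been seen so far. A solve is far stronger than a product. One solve minimizes a convex quadratic of any condition number. One solve also finds the top eigenvector, if the shift is close enough to the top eigenvalue. Moreover, Rayleigh quotient iteration converges cubically, which might suggest that $O(\log\log d)$ solves are enough. The bounds above do not apply to these methods, so we ask:
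\begin{quote}
Must the cost of PCA grow with the dimension even when shifted linear systems are solved exactly at unit cost? How many products can a solve replace?
\end{quote}

We answer both questions, including leading constants. Theorem~\ref{thm:main} bounds the success probability of every adaptive randomized algorithm with $N$ products and $S$ solves, for every $\gamma\in(0,1)$, in terms of a quantity $R_\gamma(N,S)$ from potential theory. Theorem~\ref{thm:sharp} shows that, for fixed $\gamma$, success with high probability becomes possible exactly when $R_\gamma(N,S)$ passes $\frac12\log d$. If both kinds of query have unit cost, the complexity is
\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{\log d}{2\mu_\gamma},\qquad\text{where}\quad
\mu_\gamma\sim\log\frac{8}{\gamma}\ \ (\gamma\to0),\qquad
\mu_\gamma\sim\frac{\pi^2}{\log\frac{32}{1-\gamma}}\ \ (\gamma\to1).
\end{equation}
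Thus the query bound of~\cite{ser17} holds against exact solves, and as $\gamma\to0$ the solves do not even improve the leading constant of the power method. The rank-one query bound of~\cite{ser18} is strengthened too: it still holds when the algorithm is given $O(\log d)$ solves for free (Corollary~\ref{cor:explicit}).

One feature of~\cite{ser17} cannot carry over. There, an algorithm with few queries succeeds with probability $e^{-d^{\Omega(1)}}$. With $S$ solves an algorithm can guess the top eigenvalue, and the correct tail is $d^{-\Theta(1/S)}$ (Remark~\ref{rem:tail}).

\subsection{Proof Techniques}

The hard matrix has a bulk of eigenvalues in $[-1,1]$ and one spike $\lambda\ge1/\gamma$. A known spike would be found with one solve, so we draw $\lambda$ from a prior. A query with shift $z$ amplifies the spike relative to the bulk by about $e^{G(\lambda,z)}$ at most, where $G$ is the Green function of the complement of $[-1,1]$. The total amplification needed is $\sqrt d$. If the shifts were independent of $\lambda$, averaging $G$ over the prior would finish the proof. The difficulty is that the responses leak $\lambda$, and the shifts can then move towards it.

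We therefore prove that the spike cannot even be \emph{detected} until its amplification $e^\Phi$ is nearly $\sqrt d$. By rotation invariance, the transcript reduces to linear measurements of a matrix-valued spectral measure. The spike moves these measurements by up to $e^{2\Phi}$, while their natural noise is only $\sqrt d$. Comparing the two loses a factor of two in the number of queries.

Two ideas recover this factor. First, each query adds only one vector, which forces the $2\times2$ minors of the measurement functions to have half as many poles as one would expect. As a result, only the \emph{trace} of a measurement can be amplified by $e^{2\Phi}$, and the rest is amplified by $e^{\Phi}$. Second, we randomize the multiplicities of the bulk eigenvalues, which raises the noise in the trace directions from $\sqrt d$ to nearly $d$.

For the upper bound, duality turns the worst prior into the best distribution of shifts. The resulting filter requires the scale of $M$, which is unknown. An accept/reject rule finds the scale during the iteration at lower-order cost.

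\subsection{Related Work}

\textbf{Lower Bounds for Matrix--Vector Products.}
The closest results are those of Simchowitz et al.~\cite{ser17,ser18}. Our stopping rule in Section~\ref{sec:sharp} plays the role of their truncation of likelihoods. Braverman et al.~\cite{bhsw} treat gaps as small as $d^{-2}$, and Bakshi and Narayanan~\cite{bn} and Zhang et al.~\cite{lra} treat low-rank approximation. Zhang~\cite{yz} finds the critical degree of polynomial methods in the spiked Wigner model. None of these models includes solves. We know of no earlier eigenvector lower bound against adaptive randomized algorithms with shifted solves.

\noindent\textbf{Reductions to Krylov Methods.}
Chewi et al.~\cite{chewi} showed that, on rotation-invariant inputs, adaptive products can be simulated from block Krylov data. The idea is used in~\cite{bn,dem}. Chen et al.~\cite{angle}, following a refinement by Shamir, combine it with Green functions and the Bernstein--Walsh inequality to study linear systems. Lemma~\ref{lem:sim} is a rational version of this simulation. In those works the Krylov space is fixed in advance. Here its poles depend on the data, and controlling that dependence is the main task.

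\noindent\textbf{Shift-and-Invert and Rational Filters.}
Rayleigh quotient iteration~\cite{parlett} is Newton's method on the sphere~\cite{ams}. Garber and Hazan~\cite{gh} and Garber et al.~\cite{garber} reduce PCA to $O(\log d\cdot\log(1/\mathrm{gap}))$ convex quadratic problems, and our bound shows that this count is optimal. Rational Krylov methods are due to Ruhe~\cite{ruhe}. The link between optimal rational functions and condenser capacity goes back to Zolotarev and Gonchar~\cite{gonchar}, and it has been used to analyze and design eigensolvers~\cite{bgv,feast}. The constant $\mu_\gamma$ is therefore classical as a rate of rational approximation. What we add is that it limits all algorithms, and that it can be attained without knowing the scale of the spectrum.

\section{Statement of Main Results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\Fro$ for the Frobenius norm, and $\Chat=\mathbb C\cup\{\infty\}$. A symmetric matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and top unit eigenvector $v_1$. The letter $C$ denotes an absolute constant that may change from line to line. The input class is that of~\cite{ser17}.

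\begin{defn}[Eigenratio]
For $\gamma\in(0,1)$, let $\calM_\gamma$ be the set of real symmetric $d\times d$ matrices with $\lambda_1>0$ and $|\lambda_j|\le\gamma\lambda_1$ for all $j\ge2$.
\end{defn}

\begin{defn}[Query Model]
Put $\phi_\infty(x)=x$ and $\phi_z(x)=1/(x-z)$. A query consists of a \emph{shift} $z\in\R\cup\{\infty\}$ and a vector $v\in\R^d$. The response is $\phi_z(M)v$, or the symbol $\bot$ if $z$ is an eigenvalue. The query is a \emph{product} if $z=\infty$ and a \emph{solve} otherwise. An \emph{$(N,S)$-algorithm} makes at most $N+S$ queries, of which at most $S$ are solves, and outputs a unit vector $\vhat$. Each query, and the output, is a measurable function of a random seed and the earlier responses. The \emph{transcript} consists of the seed, the queries and the responses.
\end{defn}

\begin{exmp}
The algorithms of~\cite{ser17,ser18} are the $(N,0)$-algorithms. Any method that makes $T$ queries of either kind is a $(0,T)$-algorithm. A step of Rayleigh quotient iteration is a solve with $z=v^\top Mv$. For $z>\lambda_1$, the proximal step $\arg\min_y\{z\|y-v\|^2-y^\top My\}$ is also one solve. Non-real shifts are covered by Remark~\ref{rem:complex}.
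\end{exmp}

For $z\in\Chat$, let $\zeta(z)$ be a solution of $z=(\zeta+1/\zeta)/2$ with $|\zeta|\le1$. It is unique unless $z\in[-1,1]$, in which case $|\zeta|=1$. For $\lambda\in(1,\infty]$, the Green function of $\Chat\setminus[-1,1]$ is
\[
G(\lambda,z)=\log\left|\frac{1-\zeta(\lambda)\zeta(z)}{\zeta(z)-\zeta(\lambda)}\right|\in[0,\infty].
\]
It vanishes for $z\in[-1,1]$, and $G(\lambda,\infty)=\arcosh\lambda$.

\begin{defn}[Rate Function]
For a probability measure $\calP$ on $[1/\gamma,\infty)$, let $U_\calP(z)=\int G(\lambda,z)\,d\calP(\lambda)$. For $a,s\ge0$, with the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:R}
R_\gamma(a,s)=\inf_{\calP}\Big\{a\,U_\calP(\infty)+s\sup_{z\in\Chat}U_\calP(z)\Big\},\qquad \mu_\gamma=R_\gamma(0,1).
\end{equation}
\end{defn}

The function $R_\gamma$ is nondecreasing and homogeneous of degree one, and $R_\gamma(a,s)\le(a+s)\mu_\gamma$. The value $R_\gamma(1,0)=\arcosh(1/\gamma)$ is the familiar Chebyshev rate of the Lanczos method. The value $\mu_\gamma$ is the Green equilibrium constant of the segment $[0,\zeta(1/\gamma)]$ in the unit disc~\cite[Section II.5]{st}. This is the modulus of the Gr\"otzsch ring~\cite[Chapter 5]{avv}:
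\begin{equation}\label{eq:mu}
\mu_\gamma=\frac\pi2\cdot\frac{\mathsf K(\sqrt{1-\varrho^2})}{\mathsf K(\varrho)},\qquad
\varrho=\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad
\mathsf K(k)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-k^2\sin^2\vartheta}}.
\end{equation}
The asymptotics in~\eqref{eq:headline} follow from $\mathsf K(k)=\frac\pi2+O(k^2)$ and $\mathsf K(\sqrt{1-k^2})=\log\frac4k+o(1)$ as $k\to0$. Our proofs use only the definition~\eqref{eq:R}.

\subsection{Lower Bound for Estimation}

\begin{thm}[Main Theorem]\label{thm:main}
Let $\gamma\in(0,1)$, and let $N,S\ge0$, $K$ and $d$ be integers with
\begin{equation}\label{eq:K}
K\ge\max\Big\{1000(N+S+1)^3,\ \log\frac{1+\gamma}{1-\gamma}\Big\},\qquad d\ge K^{10}.
\end{equation}
There is a distribution $\calD$ on $\calM_\gamma$ under which every $(N,S)$-algorithm satisfies
\[
\Pr\big[\vhat^\top M\vhat>\gamma\|M\|\big]\ \le\ \frac{2R_\gamma(N+1,S)}{\log d-8\log K}+\frac CK.
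\]
\end{thm}

The theorem covers the goal $\vhat^\top M\vhat\ge(1-\epsilon)\|M\|$ for every $\epsilon<1-\gamma$. Appendix~\ref{app:cor} derives the following explicit forms, in which $\gamma$ may depend on $d$. We have not optimized their constants.

\begin{cor}\label{cor:explicit}
Let $d$ exceed an absolute constant, and let $Y=\artanh\gamma$ and $N+S+1$ be at most $d^{1/50}$. Suppose that an $(N,S)$-algorithm achieves $\vhat^\top M\vhat>\gamma\|M\|$ with probability at least $p$ on every $M\in\calM_\gamma$.
\begin{enumerate}
\item If $p\ge2/3$, then $\displaystyle N+S+1\ge\frac{\log d}{8\mu_\gamma}\ge\frac1{8\pi^2}\log d\cdot\log\frac{1+\gamma}{1-\gamma}$.
\item If $p\ge2/3$ and $S\le s\log d$, where $0<80s\le Y-1$, then $\displaystyle N+1\ge\frac{e^{-80s}}{48}\cdot\frac{\log d}{\sqrt{1-\gamma}}$.
\item If $S\ge1$ and $N+1\le c_\gamma\log d$, then $p\le C_\gamma d^{-1/(16S)}$. Here $c_\gamma,C_\gamma>0$ depend only on $\gamma$.
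\end{enumerate}
\end{cor}

Shift-and-invert matches Part 1 up to an absolute constant for all $\frac12\le\gamma\le1-\exp(-d^{1/60})$; see Remark~\ref{rem:si}. For fixed $\gamma$ the main theorem has the right leading constant, for every mixture of products and solves.

\begin{thm}[Sharp Trade-off]\label{thm:sharp}
Fix $\gamma\in(0,1)$, $\epsilon\in(0,1-\gamma)$ and $a,s\ge0$ with $a+s>0$. Let
\[
p_d=\sup_{\Alg}\inf_{M\in\calM_\gamma}\Pr\big[\vhat^\top M\vhat\ge(1-\epsilon)\|M\|\big],
\]
where $\Alg$ ranges over $(\lfloor a\log d\rfloor,\lfloor s\log d\rfloor)$-algorithms. If $R_\gamma(a,s)>\frac12$, then $p_d\to1$ as $d\to\infty$. If $R_\gamma(a,s)<\frac12$, then $\limsup_d p_d\le2R_\gamma(a,s)<1$.
\end{thm}

The case $a=0$ is the precise meaning of~\eqref{eq:headline}. For example, at $\gamma=1/2$ the Lanczos method uses about $0.38\log d$ products, and unrestricted solves lower the count only to about $0.19\log d$.

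\subsection{Lower Bound for Testing}

The same bound holds for algorithms that output one bit $\psi$. This extends the detection bound of~\cite{ser17}.

\begin{thm}[Detection Lower Bound]\label{thm:test}
Assume~\eqref{eq:K}. There are distributions $\calD_0$ on symmetric matrices with $\|M\|<1$, and $\calD_1$ on matrices in $\calM_\gamma$ with $\|M\|\ge1/\gamma$, such that every $(N,S)$-algorithm satisfies
\[
\Pr_{\calD_0}[\psi=1]+\Pr_{\calD_1}[\psi=0]\ \ge\ 1-\frac{2R_\gamma(N,S)}{\log d-8\log K}-\frac CK.
\]
\end{thm}

\section{Reduction to Testing}\label{sec:reduction}

In Sections~\ref{sec:reduction}--\ref{sec:sharp} we fix an $(N,S)$-algorithm $\Alg$, put $T=N+S\ge1$, and assume
\[
K\ge1000T^3,\qquad K\ge2\artanh\gamma=\log\frac{1+\gamma}{1-\gamma},\qquad d\ge K^{10}.
\]

\begin{defn}[Random-Multiplicity Model]\label{def:model}
The \emph{nodes} are $x_k=\tanh(k/K)$ for integers $|k|\le K^2$. Let $Z_k$ be independent standard Gaussians with average $\bar Z$, and put
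\[
n=\frac{d-1}{2K^2+1},\qquad \Delta=\frac n{K^4},\qquad \tilde n_k=n+\Delta(Z_k-\bar Z).
\]
If $|\tilde n_k-n|\le n/4$ for all $k$, round down the partial sums of $(\tilde n_k)$ and take differences. This gives integers $n_k$ with $|n_k-\tilde n_k|<1$ and $\sum_kn_k=d-1$. Otherwise, define $(n_k)$ by rounding the constant sequence $n$ in the same way.

For $\lambda\in\{0\}\cup[1/\gamma,\infty)$, let $\Lambda$ be the diagonal matrix with $n_k$ entries equal to $x_k$ for each $k$, and one further entry $\lambda$. Set $M=O\Lambda O^\top$, where $O$ is an independent Haar orthogonal matrix. We write $\bP_\lambda$ for the law of the transcript of $\Alg$ on $M$.
\end{defn}

Note that $n\ge d/(6K^2)$ and $n_k\ge n/2$, so every node is an eigenvalue. If $\lambda=0$, then $\|M\|<1$. If $\lambda\ge1/\gamma$, then $M\in\calM_\gamma$ and $\|M\|=\lambda$. Our main technical result, proved in Section~\ref{sec:sharp}, says that adaptive shifts detect the spike no better than the best fixed shifts amplify it.

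\begin{prop}[Main Testing Result]\label{prop:main}
Let $L=\frac12\log(d/K^8)$. For every probability measure $\calP$ on $[1/\gamma,\infty)$,
\[
\TV\Big(\bP_0,\int\bP_\lambda\,d\calP(\lambda)\Big)\le
\sup_{z_1,\dots,z_S\in\Chat}\calP\Big\{\lambda:\ N\,G(\lambda,\infty)+\sum_{i=1}^SG(\lambda,z_i)>L\Big\}+\frac CK.
\]
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:test}]
By Markov's inequality, the supremum in Proposition~\ref{prop:main} is at most $(N\,U_\calP(\infty)+S\sup U_\calP)/L$. Choose $\calP$ within $1/K$ of the infimum defining $R_\gamma(N,S)$. Since $L\ge1$, the total variation distance is at most $R_\gamma(N,S)/L+C/K$. Let $\calD_0$ be the model with $\lambda=0$, and $\calD_1$ the model with $\lambda\sim\calP$. This proves Theorem~\ref{thm:test}, the case $N=S=0$ being trivial.

For Theorem~\ref{thm:main}, take $\calD$ to be the distribution $\calD_1$ built for $(N+1,S)$. Append the product $M\vhat$ to the algorithm. The event $\{\vhat^\top M\vhat>1\}$ is then determined by the transcript and is impossible under $\calD_0$. Its probability under $\calD_1$ is therefore at most $R_\gamma(N+1,S)/L+C/K$. Finally, $\gamma\|M\|\ge1$ under $\calD_1$.
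\end{proof}

\subsection{Simulating the Oracle from Moments}

We represent vectors in $\R^d$ by $T$-tuples of rational functions.

\begin{defn}[Chain]
A \emph{chain} with shifts $z_1,\dots,z_t$, where $t\le T$, is a sequence of real subspaces of $\R(x)^T$ of the form
\[
W_0=\R^T\ \text{(the constants)},\qquad W_i=W_{i-1}+\R\,\phi_{z_i}u_i\quad\text{with }u_i\in W_{i-1}.
\]
Its space of \emph{measurement functions} is $\calF=\operatorname{span}_\R\{ww^\top:w\in W_t\}$.
\end{defn}

Let $\Gamma\in\R^{d\times T}$ be an independent standard Gaussian matrix, with columns $g_j\in\R^d$ and rows $\Gamma_l\in\R^T$. For $w\in\R(x)^T$ without poles on the spectrum of $\Lambda$, put $[w]=\sum_jw_j(\Lambda)g_j$. Then $[\phi_zw]=\phi_z(\Lambda)[w]$, and
\[
\langle[w],[w']\rangle=m\big(\tfrac12(ww'^\top+w'w^\top)\big),\qquad\text{where}\quad m(F)=\sum_{l=1}^d\Gamma_l^\top F(\Lambda_{ll})\Gamma_l .
\]
We call $m(F)$ a \emph{moment}. The next lemma is proved in Appendix~\ref{app:sim}.

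\begin{lem}[Simulation]\label{lem:sim}
For every algorithm with at most $T$ queries there is a randomized simulator with the following properties. It grows a chain whose shifts are those of the algorithm. It accesses $(\Lambda,\Gamma)$ only by adaptively reading a bounded number of moments $m(F)$ with $F\in\calF$. For every fixed $\Lambda$ whose eigenvalues the algorithm never uses as shifts, its output has the law of the algorithm's transcript on $O\Lambda O^\top$.
\end{lem}

In the model of Definition~\ref{def:model}, grouping the rows of $\Gamma$ by eigenvalue gives
\begin{equation}\label{eq:moment}
m(F)=\sum_k\langle F(x_k),A_k\rangle+\xi^\top F(\lambda)\xi .
\end{equation}
Given the multiplicities, the $A_k$ are independent $T\times T$ Wishart matrices with $n_k$ degrees of freedom. The vector $\xi\sim\calN(0,I_T)$ is independent of them, and the joint law of $(A_k)$ and $\xi$ does not depend on $\lambda$. So the last term of~\eqref{eq:moment} is the signal, and the sum is noise.

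\section{A First Attempt: Losing a Factor of Two}

To compare signal with noise, we must bound a rational function at $\lambda$ by its values at the nodes. The bound has to be uniform over the poles, since an algorithm may place shifts inside the bulk, arbitrarily close to a node. We prove the following in Appendix~\ref{app:bw}.

\begin{lem}[Discrete Bernstein--Walsh Inequality]\label{lem:bw}
Let $\lambda\in[1/\gamma,\infty)$ and $D\le2T$. Let $z_1,\dots,z_D\in\Chat$ differ from $\lambda$ and from the nodes, and suppose that $q(x)=\prod_{z_j\ne\infty}(x-z_j)$ has real coefficients. If $r=p/q$ for a real polynomial $p$ of degree at most $D$, then
\[
|r(\lambda)|\le2\exp\Big(\sum_{j=1}^DG(\lambda,z_j)\Big)\max_k|r(x_k)|.
\]
\end{lem}

For a chain with shifts $z_1,\dots,z_t$, write
\[
\Phi(\lambda)=\sum_{i=1}^tG(\lambda,z_i).
\]
Each shift can occur twice as a pole of an entry of $F\in\calF$. Applied entrywise, Lemma~\ref{lem:bw} gives $\|F(\lambda)\|_\Fro\lesssim e^{2\Phi}\max_k\|F(x_k)\|_\Fro$, up to powers of $K$. The Wishart noise in~\eqref{eq:moment} has size about $\sqrt d\,\max_k\|F(x_k)\|_\Fro$. This comparison hides the spike only until $\Phi\approx\frac14\log d$, which is half of what Proposition~\ref{prop:main} asserts.

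If the multiplicities were known, one should not expect more. For a Gaussian vector $g$ and a filter $r$ bounded on the bulk, $\|r(M)g\|^2$ would have a known null mean and fluctuations of order $\sqrt d$, and the spike would add about $r(\lambda)^2$. Random multiplicities defeat this particular test. The next section shows that they defeat every test, including those that combine several starting vectors.

\section{A Sharp Lower Bound on Testing}\label{sec:sharp}

\begin{lem}[Only the Trace Is Amplified Twice]\label{lem:matrix}
Let $\lambda\in[1/\gamma,\infty)$, consider a chain whose shifts avoid $\lambda$ and the nodes, and put $\Phi=\Phi(\lambda)$. For every $F\in\calF$ and $c\in\R$,
\[
\|F(\lambda)\|_\Fro\le|c|+2e^{2\Phi}\max_k|\tr F(x_k)-c|+\sqrt{2T}\,e^{\Phi}\max_k\|F(x_k)\|_\Fro .
\]
\end{lem}

\begin{proof}
Let $Q_i=\prod_{j\le i,\,z_j\ne\infty}(x-z_j)$ and $\calR_i=\{p/Q_i:\deg p\le i\}$. Then $\calR_{i-1}+\phi_{z_i}\calR_{i-1}\subset\calR_i$, so the entries of every $w\in W_i$ lie in $\calR_i$.

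We claim that for $w,w'\in W_i$, the entries of $w\wedge w'=(w_jw'_l-w_lw'_j)_{j<l}$ also lie in $\calR_i$. This is clear for $i=0$. For the inductive step, write $\phi=\phi_{z_i}$ and $u=u_i$, and let $w,w'\in W_{i-1}$ and $b,b'\in\R$. Since $u\wedge u=0$,
\[
(w+b\phi u)\wedge(w'+b'\phi u)=w\wedge w'+\phi\,(b'\,w\wedge u+b\,u\wedge w').
\]
The right side has entries in $\calR_{i-1}+\phi\calR_{i-1}$, which proves the claim.

Now write $F=\sum_jc_jw^{(j)}w^{(j)\top}$ with $w^{(j)}\in W_t$. For real $x$, Lagrange's identity gives
\[
\tr F=\sum_jc_j\|w^{(j)}\|^2,\qquad
E:=(\tr F)^2-\|F\|_\Fro^2=\sum_{j,l}c_jc_l\,\|w^{(j)}\wedge w^{(l)}\|^2 .
\]
Hence both $\tr F-c$ and $E$ have the form $p/Q_t^2$ with $\deg p\le2t$, even though $E$ is quadratic in $F$. Apply Lemma~\ref{lem:bw} to both, listing each shift twice. Since $|E(x_k)|\le T\|F(x_k)\|_\Fro^2$, we obtain
\[
|\tr F(\lambda)-c|\le2e^{2\Phi}\max_k|\tr F(x_k)-c|,\qquad |E(\lambda)|\le2Te^{2\Phi}\max_k\|F(x_k)\|_\Fro^2 .
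\]
The lemma follows from $\|F(\lambda)\|_\Fro\le|\tr F(\lambda)|+|E(\lambda)|^{1/2}$.
\end{proof}

We also need two probabilistic facts, proved in Appendix~\ref{app:info}. A GOE matrix is symmetric, with independent $\calN(0,1)$ entries above the diagonal and $\calN(0,2)$ entries on it.

\begin{lem}[Gaussian Approximation]\label{lem:approx}
Let $\tilde A_k=\tilde n_kI+\sqrt n\,H_k$, where the $H_k$ are $T\times T$ GOE matrices, independent of each other and of $(Z_k)$. The laws of $(A_k)_k$ and $(\tilde A_k)_k$ are within total variation distance $C/K$.
\end{lem}

\begin{lem}[Adaptive Gaussian Measurements]\label{lem:gauss}
Let $X$ be a standard Gaussian vector and $\theta\in\{0,1\}$. A procedure observes a bounded number of values $\langle f_j,X\rangle+\theta c_j$, where $(f_j,c_j)$ is a function of the earlier observations. Suppose that on every run $|\sum_jb_jc_j|\le\kappa\|\sum_jb_jf_j\|$ for all real $(b_j)$. Then the laws of the observations for $\theta=0$ and $\theta=1$ are within total variation distance $\kappa/2$.
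\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
A query whose shift is a node is always answered by $\bot$, so we may assume that $\Alg$ makes none. Fix $\lambda\ge1/\gamma$.

\emph{Step 1: stopping.} Let $\Alg'$ run $\Alg$, but halt just before any query that would make $\Phi(\lambda)$ exceed $L$. In particular, $\Alg'$ never uses the shift $\lambda$. Let $\bP'_0$ and $\bP'_\lambda$ be the laws of its transcript in the null and spiked models. The two algorithms agree on the event $\{\Phi(\lambda)\le L\}$, where $\Phi$ is now the sum over all queries of $\Alg$. For every set $B$ of transcripts,
\[
\bP_0[B]-\bP_\lambda[B]\le\bP_0[\Phi(\lambda)>L]+\bP_0[B,\ \Phi(\lambda)\le L]-\bP_\lambda[B,\ \Phi(\lambda)\le L].
\]
Therefore
\begin{equation}\label{eq:stop}
\TV(\bP_0,\bP_\lambda)\le\bP_0[\Phi(\lambda)>L]+\TV(\bP_0',\bP'_\lambda).
\end{equation}

\emph{Step 2: Gaussian noise.} By Lemma~\ref{lem:sim}, one simulator produces both $\bP'_0$ and $\bP'_\lambda$ from the moments~\eqref{eq:moment}, with last term $\xi^\top F(0)\xi$ and $\xi^\top F(\lambda)\xi$ respectively. Replace $A_k$ by $\tilde A_k$. By Lemma~\ref{lem:approx}, this changes each output law by at most $C/K$. The noise term becomes
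\[
\sum_k\langle F(x_k),\tilde A_k\rangle=n\sum_k\tr F(x_k)+\langle f(F),X\rangle .
\]
Here $X$ is the standard Gaussian vector formed from the $Z_k$ and the normalized entries of the $H_k$, and $f(F)$ is linear in $F$. If $\bar c$ is the average of the numbers $\tr F(x_k)$, then
\begin{equation}\label{eq:var}
\|f(F)\|^2=\Delta^2\sum_k(\tr F(x_k)-\bar c)^2+2n\sum_k\|F(x_k)\|_\Fro^2 .
\end{equation}

\emph{Step 3: signal against noise.} On every run, the final chain of the simulator has $\Phi(\lambda)\le L$. Apply Lemma~\ref{lem:matrix} with $c=\bar c$. Using $|\bar c|\le\sqrt T\max_k\|F(x_k)\|_\Fro$, the fact that $0=x_0$ is a node, and~\eqref{eq:var}, we find for all $F\in\calF$ that
\[
\|F(\lambda)-F(0)\|_\Fro\le\Big(\frac{2e^{2L}}\Delta+\frac{1+\sqrt T+\sqrt{2T}e^L}{\sqrt{2n}}\Big)\|f(F)\|\le\frac{13}{K^2}\,\|f(F)\|.
\]
For the last step, recall that $e^{2L}=d/K^8$ and $n\ge d/(6K^2)$. The first fraction is at most $12/K^2$, and the second is at most $3\sqrt{6T}/K^3\le1/K^2$.

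Condition on $\xi$ and on the simulator's own randomness. The offset $n\sum_k\tr F(x_k)+\xi^\top F(0)\xi$ is then known and can be subtracted from each moment. Lemma~\ref{lem:gauss} applies to the pairs $\big(f(F),\,\xi^\top(F(\lambda)-F(0))\xi\big)$, with $\kappa=13\|\xi\|^2/K^2$. Since $\Exp\|\xi\|^2=T\le K$, we conclude that $\TV(\bP'_0,\bP'_\lambda)\le C/K$.

\emph{Step 4: averaging.} The law $\bP_0$ does not depend on $\lambda$. Integrating~\eqref{eq:stop} and using Fubini's theorem,
\[
\TV\Big(\bP_0,\int\bP_\lambda\,d\calP\Big)\le\Exp_{\bP_0}\,\calP\{\lambda:\Phi(\lambda)>L\}+\frac CK .
\]
Each run has at most $N+S$ shifts, of which at most $S$ are finite. Since $G\ge0$, on each run there are $z_1,\dots,z_S\in\Chat$ with $\Phi(\cdot)\le N\,G(\cdot,\infty)+\sum_{i\le S}G(\cdot,z_i)$. The proposition follows.
\end{proof}

\begin{rem}\label{rem:complex}
A solve with a non-real shift $z$ returns two real vectors, its real and imaginary parts. If it is charged as two solves, with shifts $z$ and $\bar z$, all our lower bounds hold unchanged. The simulator adjoins the real and imaginary parts of $\phi_zu$. After complexification this amounts to two chain steps, so the induction in Lemma~\ref{lem:matrix} still applies. Lemma~\ref{lem:bw} and the definition of $R_\gamma$ already allow complex shifts.
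\end{rem}

\section{A Matching Algorithm}

The algorithm uses a filter obtained from~\eqref{eq:R} by duality. We construct it in Appendix~\ref{app:filter}.

\begin{lem}[Optimal Filter]\label{lem:filter}
Let $a+s>0$ and $R'<R_\gamma(a,s)$. For every sufficiently large integer $\ell$ there is a real rational function $r$ with
\[
|r|\le1\ \text{ on }[-1,1],\qquad |r|\ge\tfrac12e^{\ell R'}\ \text{ on }[1/\gamma,\infty).
\]
Its polynomial part has degree at most $a\ell$. It has at most $s\ell$ finite poles, counted with multiplicity, and they lie in $[1/\gamma,\infty)$.
\end{lem}

By partial fractions, computing $r(M/b)v$ costs at most $a\ell$ products and $s\ell$ solves. The ideal scale is $b=\gamma\lambda_1$. Any smaller scale still amplifies the top component, and an unwanted amplification of the other components shows up in the norm. This lets us approach the ideal scale from below.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
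\emph{Lower bound.} Since $U_\calP(\infty)\le\sup U_\calP$, we have $R_\gamma(N+1,S)\le(1+\frac1{N+S})R_\gamma(N,S)$. Theorem~\ref{thm:main} with $K=\lceil\log^4d\rceil$ gives $\limsup p_d\le2R_\gamma(a,s)$.

\emph{The algorithm.} Let $\frac12<R'<R_\gamma(a,s)$ and $\tau=\sqrt{8/\epsilon}$. Fix $\ell$ large enough for Lemma~\ref{lem:filter}, and such that $h:=\ell R'-\log(2\tau)$ satisfies
\begin{equation}\label{eq:ell}
2h>\ell+\frac1{a+s}.
\end{equation}
Let $r$ be the filter. By continuity there is $\beta>1$ with $|r|\le2$ on $[-\beta,\beta]$. None of these choices depends on $d$.

Draw a uniform unit vector $v$, and an independent $\upsilon$ uniform on $[\frac12,1]$. With $k=\lceil\sqrt{\log d}\,\rceil$, set $b=\upsilon\gamma\|M^kv\|^{1/k}$. Then repeat the following $J$ times, where $J$ is specified below.
\begin{enumerate}
\item Compute $y=r(M/b)v$. If $y=0$, leave the loop.
\item If $\|y\|\le\tau$, \emph{accept}: replace $v$ by $y/\|y\|$.
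\item Otherwise \emph{reject}: keep $v$, replace $b$ by $\beta b$, and record $y/\|y\|$ as a candidate. Compute its Rayleigh quotient with one product.
\end{enumerate}
Output the candidate with the largest Rayleigh quotient, or $v$ if there is none. Because of the factor $\upsilon$, almost surely no shift is an eigenvalue.

\emph{Correctness.} With probability $1-O(1/\log d)$, the initial vector has $|\langle v,v_1\rangle|\ge\alpha:=1/(\sqrt d\log d)$. Assume this. The initial scale then lies in $[\frac12\alpha^{1/k}\gamma\lambda_1,\ \gamma\lambda_1]$.

Call an iteration \emph{safe} if it starts with $b\le\gamma\lambda_1$. In a safe iteration $|r(\lambda_1/b)|\ge\frac12e^{\ell R'}$. So $y\ne0$, and an acceptance multiplies $|\langle v,v_1\rangle|$ by at least $e^h$. Hence at most $\log(1/\alpha)/h$ safe iterations accept. At most $1+\log(2\alpha^{-1/k})/\log\beta=O(\sqrt{\log d})$ safe iterations reject. Let $J$ be the least integer exceeding the sum of these two bounds, so that $J=(1+o(1))\log d/(2h)$.

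Not all $J$ iterations can be safe, so some iteration rejects with $b\le\gamma\lambda_1<\beta b$. In that iteration, all non-leading eigenvalues of $M/b$ lie in $[-\beta,\beta]$. The part of $y$ orthogonal to $v_1$ thus has norm at most $2$, while $\|y\|>\tau$. The recorded candidate has Rayleigh quotient at least $(1-8/\tau^2)\lambda_1=(1-\epsilon)\lambda_1$.

\emph{Cost.} There are at most $Js\ell$ solves and at most $k+J((a+s)\ell+1)$ queries in all. By~\eqref{eq:ell}, both counts are within budget for large $d$.
\end{proof}

\begin{rem}[Small gaps]\label{rem:si}
We recall why shift-and-invert~\cite{gh,garber} is order-optimal uniformly in the gap. A random unit vector has $|\langle v,v_1\rangle|\ge1/d$ with probability $1-o(1)$. Let $k=\lceil\log_2d\rceil$, and start from $z=3\|M^kv\|^{1/k}\in[\frac32\lambda_1,3\lambda_1]$. The number $\delta=\|(M-zI)^{-k}v\|^{-1/k}$ lies between $z-\lambda_1$ and $2(z-\lambda_1)$. So replacing $z$ by $z-\delta/3$ multiplies $z-\lambda_1$ by a factor in $[\frac13,\frac23]$. After $O(\log\frac2{1-\gamma})$ rounds, $z-\lambda_1\le(1-\gamma)\lambda_1$. Each further solve then at least halves the tangent of the angle to $v_1$. In total, $O(\log d\cdot\log\frac2{1-\gamma}+\log\frac1\epsilon)$ queries suffice. With $\epsilon=(1-\gamma)/2$ and $\gamma\ge\frac12$, this matches Corollary~\ref{cor:explicit}(1).
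\end{rem}

\begin{rem}[The tail]\label{rem:tail}
Fix $\gamma$ and $\epsilon$, and let $|\langle v,v_1\rangle|\ge1/d$ as above. Use $S$ products to compute $b=2d^{1/S}\|M^Sv\|^{1/S}\in[2\lambda_1,2d^{1/S}\lambda_1]$, and draw $z$ uniformly from $[0,b]$. Let $0<c\le(1-\gamma)/2$. With probability at least $c\,d^{-2/S}$ we have $|z-\lambda_1|\le c\,d^{-1/S}\lambda_1$. In that case the angle between $(M-zI)^{-S}v$ and the line through $v_1$ has tangent at most $2c/(1-\gamma)$. Taking $c$ small gives an $(S,S)$-algorithm with success probability $\Omega(d^{-2/S})$. So the exponent in Corollary~\ref{cor:explicit}(3) has the right order.
\end{rem}

\section{Conclusion}

The logarithmic dependence of PCA on the dimension persists under exact Newton and proximal steps. Solves improve the dependence on the gap from $1/\sqrt{\mathrm{gap}}$ to $\log(1/\mathrm{gap})$, but this factor still multiplies $\log d$. The function $R_\gamma$ gives the exact rate of exchange between the two kinds of query.

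Three questions remain. First, our leading constant is sharp for success probability tending to one. At a fixed probability $p<1$, our two bounds differ by a factor $p$. Second, the lower bound keeps its leading constant whenever $N+S$ and $\log\frac1{1-\gamma}$ are $d^{o(1)}$, but we have matched that constant only for fixed $\gamma$. Third, our method needs the number of queries to be a small power of $d$, and does not describe the transition to the trivial bound $d$.

\appendix

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

The true oracle can answer $(z,v)$ by evaluating $O^\top$ at $v$, applying $\phi_z(\Lambda)$, and evaluating $O$ at the result. We reveal $O$ only as these evaluations require. At any time, they have revealed the restriction $\iota$ of $O$ to a subspace $V$, with $\dim V\le2T<d$.

Given the past, the remaining map $V^\perp\to(\iota V)^\perp$ is a uniformly random isometry. This holds initially. It is preserved because a uniform isometry, conditioned on its value or its inverse value at a vector determined by the past, is uniform between the two orthogonal complements. Hence the evaluations obey two rules:
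\begin{enumerate}
\item[(a)] for a unit vector $v'\perp\iota V$, the preimage $O^\top v'$ is uniform on the unit sphere of $V^\perp$;
\item[(b)] for a unit vector $y\perp V$, the image $Oy$ is uniform on the unit sphere of $(\iota V)^\perp$.
\end{enumerate}

The simulator follows the same rules. It stores a list of pairs $(w,\iota[w])$, where $w$ lies in the current space of the chain and the vectors $[w]$ form an orthonormal basis of $V$. It never sees the vectors $[w]$. It can nevertheless run Gram--Schmidt on them, because their inner products are moments of functions in $\calF$, by polarization. It treats the $i$-th query $(z_i,v)$ in three steps.

First, let $v'$ be the part of $v$ orthogonal to $\iota V$. If $v'\ne0$, orthonormalize the constant function $e_i\in W_0$ against the list. This yields $w$ such that $[w]$ is the normalized projection of $g_i$ on $V^\perp$. Append $(w,v'/\|v'\|)$. Nothing so far has depended on $g_i$, so $[w]$ is uniform on the unit sphere of $V^\perp$, as rule (a) requires.

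Second, $v$ is now a known combination of the stored images. Thus $v=\iota[u_i]$ for a known $u_i\in W_{i-1}$. Extend the chain by $\phi_{z_i}u_i$, and orthogonalize this function against the list. If the remainder $w$ has $[w]\ne0$, normalize it and append it, with an image drawn uniformly from the unit sphere of $(\iota V)^\perp$. This is rule (b).

Third, return $\iota[\phi_{z_i}u_i]$, which is a known combination of the stored images.

By induction, the transcript and $(V,\iota)$ have the same joint law as with the true oracle. At most $O(T^2)$ moments are read. To define the simulator on arbitrary moment values, let it halt whenever a required normalization is impossible. The chain structure then holds on every run. \qed

\section{Proof of Lemma~\ref{lem:bw}}\label{app:bw}

We may assume $D\ge1$ and $r(\lambda)\ne0$. There are more than $D$ nodes, so we can normalize $\max_k|r(x_k)|=1$.

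The M\"obius map $t(x)=(\lambda x-1)/(\lambda-x)$ preserves $[-1,1]$ and sends $\lambda$ to $\infty$. It satisfies $\log(1/|\zeta(t(z))|)=G(\lambda,z)$, by conformal invariance or direct substitution. Substituting $x=(\lambda t+1)/(t+\lambda)$ and multiplying $p$ and $q$ by $(t+\lambda)^D$ gives
\[
r=r(\lambda)\prod_{j=1}^D\frac{t-\alpha_j}{t-t(z_j)}\qquad\text{for some }\alpha_j\in\mathbb C.
\]
Let $t=\cos\vartheta$ with $\vartheta$ uniform on $[0,\pi]$, let $x$ be the corresponding point, and put $\Psi=\log|r(x)|$.

For $\alpha\in\mathbb C$ and $\zeta=\zeta(\alpha)$, we have $\alpha-\cos\vartheta=(1-\zeta e^{i\vartheta})(1-\zeta e^{-i\vartheta})/(2\zeta)$. Hence, in $L^2$,
\[
\log|\cos\vartheta-\alpha|=\log\frac1{2|\zeta|}-2\sum_{l\ge1}\frac{\operatorname{Re}\zeta^l}l\cos l\vartheta .
\]
This variable has mean $\log(1/|\zeta|)-\log2$ and variance at most $\pi^2/3<4$. Summing over the $2D$ factors, and using $|\zeta(\alpha_j)|\le1$, we get
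\begin{equation}\label{eq:meanvar}
\Exp\Psi\ge\log|r(\lambda)|-\sum_jG(\lambda,z_j),\qquad \operatorname{Var}\Psi\le(4D)^2 .
\end{equation}

Next we show that $\Psi$ is rarely positive. We have $\artanh t=\artanh x-y_\lambda$, where $y_\lambda=\artanh(1/\lambda)\in(0,K/2]$. So $\artanh x$ has density $\pi^{-1}\sech(y-y_\lambda)$. In this coordinate the nodes are spaced $1/K$ apart across $[-K,K]$. An interval containing no node therefore has probability at most $\max\{1/K,e^{-K/2}\}=1/K$. The set $\{x\in(-1,1):p(x)^2>q(x)^2\}$ contains no node and is a union of at most $2D+1$ intervals. Since $K\ge125D^3$,
\[
\eta:=\Pr[\Psi>0]\le\frac{3D}K\le\frac3{125D^2}.
\]
By the Cauchy--Schwarz inequality,
\[
(1-\eta)\,\Exp\Psi\le\Exp\big[(\Exp\Psi-\Psi)\mathbf 1_{\Psi\le0}\big]=\Exp\big[(\Psi-\Exp\Psi)\mathbf 1_{\Psi>0}\big]\le4D\sqrt\eta\le0.62 .
\]
Thus $\Exp\Psi\le0.64<\log2$, and~\eqref{eq:meanvar} gives the lemma. \qed

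\section{Information-Theoretic Computations}\label{app:info}

\subsection{Proof of Lemma~\ref{lem:approx}}

We use two standard consequences of Pinsker's inequality:
\begin{equation}\label{eq:tv}
\TV\big(\calN(u,\Sigma),\calN(0,I)\big)\le C(\|u\|+\|\Sigma-I\|_\Fro),\qquad
\TV\big(\chi^2_\nu,\calN(\nu,2\nu)\big)\le\frac C{\sqrt\nu}.
\end{equation}
The first follows from the formula for Gaussian relative entropy when $\|\Sigma-I\|_\Fro\le\frac12$, and is trivial otherwise. In the second, the relative entropy equals the difference of the two differential entropies, which is $O(1/\nu)$ by Stirling's formula.

Wishart matrices with many degrees of freedom are known to be close to GOE matrices~\cite{jl,bder}. We need only a crude rate, which we prove directly: if $A$ is a $T\times T$ Wishart matrix with $\nu\ge2T$ degrees of freedom and $H$ is GOE, then
\begin{equation}\label{eq:wishart}
\TV(A,\ \nu I+\sqrt\nu H)\le CT^2/\sqrt\nu .
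\end{equation}
Reveal the upper triangle of $A$ column by column. Given the leading $(j-1)\times(j-1)$ block $A'$, the part $y$ of column $j$ above the diagonal has law $\calN(0,A')$. Since $\Exp\|A'/\nu-I\|_\Fro\le j/\sqrt\nu$, the expected distance of this law from $\calN(0,\nu I)$ is at most $Cj/\sqrt\nu$. Given also $y$, the diagonal entry is $y^\top A'^{-1}y$ plus an independent $\chi^2_{\nu-j+1}$ variable. Since $\Exp\,y^\top A'^{-1}y=j-1$, the expected distance of its law from $\calN(\nu,2\nu)$ is at most $Cj/\sqrt\nu$, by~\eqref{eq:tv}. Coupling the columns in turn and summing over $j$ proves~\eqref{eq:wishart}.

By Chebyshev's inequality, some $|\tilde n_k-n|$ exceeds $n/4$ with probability at most $3K^2\cdot16K^{-8}$. Condition on a value of $(Z_k)$ outside this event. The pairs of laws to be compared are then products over $k$. By~\eqref{eq:wishart}, \eqref{eq:tv} and $|n_k-\tilde n_k|<1$,
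\[
\TV(A_k,\tilde A_k)\le C\Big(\frac{T^2}{\sqrt n}+T\,\frac{|\tilde n_k-n|+1}n+\sqrt{\frac Tn}\Big).
\]
Now $\Exp|\tilde n_k-n|\le n/K^4$ and $n\ge K^8/6$. Summing over at most $3K^2$ nodes and averaging over $(Z_k)$ gives a total of at most $CT^2/K^2\le C/K$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Apply Gram--Schmidt to the vectors $f_j$ as they appear, and take the same linear combinations of the $c_j$ and of the observations. Suppose that $f_j$ is a combination of earlier vectors. The hypothesis forces $c_j$ to be the same combination of earlier values. The observation is then the same function of the past for both values of $\theta$, and we discard it.

What remains are observations $\langle\tilde f_j,X\rangle+\theta\tilde c_j$, where the $\tilde f_j$ are orthonormal and $(\tilde f_j,\tilde c_j)$ is determined by the past. Given the past, such an observation has law $\calN(\theta\tilde c_j,1)$. The hypothesis, applied to $\sum_j\tilde c_j\tilde f_j$, gives $\sum_j\tilde c_j^2\le\kappa^2$ on every run. By the chain rule, the relative entropy between the two laws is at most $\kappa^2/2$. Pinsker's inequality completes the proof. \qed

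\section{Additional Proofs}

We use the hyperbolic metric on the unit disc, in which $[0,\varrho]$ has length $2\artanh\varrho$. For $z\notin[-1,1]$,
\begin{equation}\label{eq:hyp}
G(\lambda,z)=\log\coth\big(\tfrac12\operatorname{dist}(\zeta(\lambda),\zeta(z))\big).
\end{equation}
The map $\zeta$ sends $I_\gamma=[1/\gamma,\infty]$ to a geodesic segment, with arclength parameter $y=\artanh(1/\lambda)\in[0,Y]$, where $Y=\artanh\gamma$. Projecting a point onto this segment does not increase its distance to any point of the segment. So for each $z\in\Chat$ there is $z'\in I_\gamma$ with
\begin{equation}\label{eq:proj}
G(\lambda,z)\le G(\lambda,z')\qquad\text{for all }\lambda\in I_\gamma .
\end{equation}

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:cor}

Let $\calP_h$ make $y$ uniform on $(Y-h,Y]$, where $0<h\le Y$. We have $\log\coth(y/2)=2\sum_{l\text{ odd}}e^{-ly}/l$ for $y>0$, and so $\int_\R\log\coth(|y|/2)\,dy=\pi^2/2$. By~\eqref{eq:hyp} and~\eqref{eq:proj},
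\begin{equation}\label{eq:unif}
\sup_zU_{\calP_h}(z)\le\frac{\pi^2}{2h},\qquad U_{\calP_h}(\infty)\le\log\coth\frac{Y-h}2 .
\end{equation}
In particular, $\mu_\gamma\le\pi^2/(2Y)$, and $R_\gamma$ is finite.

Take $K=\lfloor d^{1/16}\rfloor$. For large $d$, condition~\eqref{eq:K} holds, $C/K\le1/6$, and $\log d-8\log K\ge\frac12\log d$. If $p\ge2/3$, Theorem~\ref{thm:main} gives
\[
R_\gamma(N+1,S)\ge\tfrac18\log d .
\]
Part 1 follows from $R_\gamma(N+1,S)\le(N+S+1)\mu_\gamma$.

For Part 2, take $h=80s$. We have $\log\coth(y/2)\le3e^{-y}$ for $y\ge1$, and $e^{-Y}\le\sqrt{1-\gamma}$. By~\eqref{eq:unif},
\[
R_\gamma(N+1,S)\le3(N+1)e^{80s}\sqrt{1-\gamma}+\tfrac1{16}\log d ,
\]
and the claim follows.

For Part 3, take $h=Y/2$ and $c_\gamma=1/(8\log\coth(Y/4))$. Then $(N+1)G(\lambda,\infty)\le\frac18\log d$ on the support of $\calP_h$, while $L\ge\frac14\log d$. For every $z$,
\[
\int e^{G(\lambda,z)/2}\,d\calP_h(\lambda)\le\frac2Y\int_{-Y}^Y\sqrt{\coth(|y|/2)}\,dy=:C'_\gamma<\infty .
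\]
By convexity, $\exp\big(\frac1{2S}\sum_iG(\lambda,z_i)\big)$ also has mean at most $C_\gamma'$. Markov's inequality gives
\[
\calP_h\Big\{\sum_{i\le S}G(\lambda,z_i)>\tfrac18\log d\Big\}\le C'_\gamma d^{-1/(16S)}.
\]
Append the product $M\vhat$, as in the proof of Theorem~\ref{thm:main}, and apply Proposition~\ref{prop:main}. The extra term $C/K$ is $O(d^{-1/16})$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

\emph{Duality.} Put $G_j=\min\{G,j\}$ and $k_j(\lambda,z)=aG_j(\lambda,\infty)+sG_j(\lambda,z)$. This kernel is continuous on the compact square $I_\gamma^2$. By the minimax theorem, with $\calP$ and $\sigma$ ranging over probability measures on $I_\gamma$,
\[
V_j:=\min_\calP\max_{z\in I_\gamma}\int k_j(\lambda,z)\,d\calP(\lambda)=\max_\sigma\min_{\lambda\in I_\gamma}\int k_j(\lambda,z)\,d\sigma(z).
\]
Let $V=\sup_jV_j$, so that $V\le R_\gamma(a,s)<\infty$. Let $\calP$ be a weak limit point of minimizers $\calP_j$. For $i\le j$ and $z\in I_\gamma$ we have $\int k_i(\cdot,z)\,d\calP_j\le V$. Letting $j\to\infty$ and then $i\to\infty$ gives $aU_\calP(\infty)+sU_\calP(z)\le V$ for all $z\in I_\gamma$. The case $z=\infty$ shows that $\calP$ has no atom at $\infty$. Together with~\eqref{eq:proj}, this yields $R_\gamma(a,s)\le V$. We can therefore fix $j$ with $V_j>R'$, and a maximizer $\sigma$ for this $j$.

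\emph{Discretization.} Choose $z_1,z_2,\ldots\in[1/\gamma,\infty)$ whose empirical measures converge weakly to $\sigma$. Since $G_j$ is uniformly continuous, the averages of $G_j(\lambda,z_i)$ converge uniformly in $\lambda$. As $G\ge G_j$, for all large $\ell$ we have
\begin{equation}\label{eq:poles}
\lfloor a\ell\rfloor\,G(\lambda,\infty)+\sum_{i\le s\ell}G(\lambda,z_i)\ge\ell R'\qquad\text{for all }\lambda\in I_\gamma .
\end{equation}

\emph{The filter.} We take the classical Chebyshev--Markov rational function with these poles~\cite{be}:
\[
B(\zeta)=\zeta^{\lfloor a\ell\rfloor}\prod_{i\le s\ell}\frac{\zeta-\zeta(z_i)}{1-\zeta(z_i)\zeta},\qquad r=\frac12\Big(B+\frac1B\Big).
\]
Since $B(1/\zeta)=1/B(\zeta)$, the function $r$ is a real rational function of $x=(\zeta+1/\zeta)/2$. On $[-1,1]$ we have $|B|=1$, and hence $|r|\le1$. The finite poles of $r$ are the points $z_i$, with their multiplicities, and $r$ has order $\lfloor a\ell\rfloor$ at infinity. For $\lambda\ge1/\gamma$ the value $B(\zeta(\lambda))$ is real, so $|r(\lambda)|\ge1/(2|B(\zeta(\lambda))|)$. By~\eqref{eq:poles}, this is at least $\frac12e^{\ell R'}$. \qed

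\end{document}
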